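# Minimax Separation Rates in Testing the Regularity of a Function with a Randomised Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test whether a regression function $f$ of $d$ variables lies in a given ball of smooth functions, when the statistician may choose the joint law of the $n$ design points before seeing any response. In Gaussian white noise with $d=1$, Gutzeit showed that the $L_2$-separation rate between a Sobolev ball and alternatives of smoothness $t$ is $n^{-t/(2t+1/2)}$, and asked about other balls and other distances. We prove that with a suitable design the rate is
$$\rho^*\approx n^{-1/2}\qquad\text{up to logarithmic factors}$$
for every Besov ball that is compact in $L_2$. The alternative need not be smooth, and the radius of the ball is not relaxed. In fact, one experiment estimates the distances from $f$ to all these balls at this rate. For the classical balls $\|(-\Delta)^{s/2}f\|_2\le R$, $s>0$, and $\|\nabla f\|_p\le R$, $2\le p<\infty$, we obtain the same testing rate with constants that do not depend on $d$. We also determine the exponent for separation in $L_r$. The choice of norm is essential: for a certain equivalent Hilbert norm, no such design improves on $n^{-2s/(4s+d)}$.

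**MSC:** 62G10, 62K05. **Keywords:** minimax hypothesis testing, composite null hypothesis, randomised design, Sobolev ball, Besov ball.

## 1. Introduction

Let $n\ge3$ and let $f$ be an unknown measurable function on $\mathbb T^d=(\mathbb R/\mathbb Z)^d$. A *design* is a random vector $(X_1,\dots,X_n)$ of points of $\mathbb T^d$ whose law is chosen by the statistician. The points may be dependent and may coincide. Given the design, we observe independent responses $Y_i\sim P_{X_i}$, where the unknown kernel $P$ satisfies
$$\int y\,dP_x(y)=f(x),\qquad \int y^2\,dP_x(y)\le1,\qquad x\in\mathbb T^d.\tag{1.1}$$
In particular $|f|\le1$. Any other known bound on the second moment reduces to this one by scaling. The noise may be heteroscedastic and heavy-tailed.

We speak of a *sequential* design if $X_i$ may also depend on $Y_1,\dots,Y_{i-1}$. None of our procedures uses this possibility.

**Testing problem**

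Write $\operatorname{dist}_r(f,\mathcal C)=\inf_{h\in\mathcal C}\|f-h\|_r$. For classes of functions $\mathcal C$ and $\mathcal F$, consider
$$H_0:\ f\in\mathcal C\qquad\text{vs.}\qquad H_1:\ f\in\mathcal F,\ \operatorname{dist}_r(f,\mathcal C)>\rho.\tag{1.2}$$
We fix $\eta\in(0,1)$ and study
$$\rho_r^*(\mathcal C,\mathcal F)=\inf\Big\{\rho>0\ ;\ \exists\text{ design and test }\varphi:\ \sup_{H_0}\mathbb P(\varphi=1)+\sup_{H_1}\mathbb P(\varphi=0)\le\eta\Big\}.$$
The suprema run over all kernels obeying (1.1). If $r=2$ and $\mathcal F$ imposes no restriction, we write $\rho^*(\mathcal C)$. The question is how much the size and shape of a smoothness class $\mathcal C$ contribute to this quantity.

**Related questions and literature**

Two lines of work bear on this question.

The first concerns Gaussian white noise. For $\mathcal C=\{0\}$ and alternatives of smoothness $t$, the $L_2$-rate is $n^{-2t/(4t+d)}$ [17]. Motivated by adaptive confidence sets [6], Carpentier [7] showed for $d=1$ that this rate persists when $\mathcal C$ is a ball of $B^s_{2,\infty}$, $s>t$. Gutzeit [16] proved the same for $B^s_{2,2}$. Other composite hypotheses, such as positivity or an $L_1$-ball, can be nearly as hard to test as $f$ is to estimate [4, 19, 20, 22]. For tests between smoothness classes with independently drawn design points, see [1, 24].

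The second line lets the statistician choose where to observe. This does not improve the estimation rate $n^{-s/(2s+d)}$ over Hölder balls [8], although it helps for spatially inhomogeneous functions [5]. In property testing, however, some large classes can be tested with far fewer queries than are needed to learn them [3]. Two such results are close to ours.

- Backurs, Blum and Gupta [2] estimate the best $L_1$-prediction error of Lipschitz functions on $[0,1]$ within $\varepsilon$ from $O(\varepsilon^{-6}\log(1/\varepsilon))$ labels, under an arbitrary distribution.
- Kothari, Nayyeri, O'Donnell and Wu [21] and Neeman [25] test the surface area of a set with a number of noiseless queries that is independent of the dimension. Their alternative is separated from a class with a larger bound on the area.

Our starting point is Section 4 of [16]. It discusses repeated observations and regression designs, and leaves more general balls and $L_r$-separation open. We answer both questions, up to logarithms, in the model (1.1). To our knowledge, the nearly parametric rate was not previously known for these composite hypotheses, even for $d=1$.

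Several of our tools have a history. Trading the number of locations against the precision at each location goes back to Levin [23]; see also [3, 18]. Telescoping over precisions is the multilevel Monte Carlo method [14]. Lower confidence bounds for roughness functionals were studied by Donoho [12]. Dimension-free estimation of inner products of smoothed gradients appears in [11]. The second-order inequality in Lemma 5.6 is a periodic version of an estimate of Cianchi and Maz'ya [9].

## 2. Setting

Put $L=\ln n$. The symbol $\|\cdot\|_r$ always refers to a probability measure: Lebesgue measure on $\mathbb T^d$, the uniform measure on a finite set, or the law of a random variable. Euclidean and Hilbert–Schmidt norms are written $|\cdot|$. The constants $c,C$ may change from line to line.

**Wavelets and symmetric classes**

Let $\{\psi_{j,k}:j\ge0,\ 1\le k\le K_j\}$, $K_j\asymp2^{jd}$, be a periodised Daubechies basis, with the constant function at level $0$. Let $\Pi_J$ be the projection onto the levels $j\le J$. We use the following standard facts [15, Chapter 4].

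- $|\psi_{j,k}|\le C2^{jd/2}$, and the support of $\psi_{j,k}$ has measure at most $C2^{-jd}$.
- At each level the supports have bounded overlap, and a fixed proportion of them are pairwise disjoint.
- The kernel of $\Pi_J$ satisfies $\sup_x\int|\Pi_J(x,y)|\,dy\le C$.

Set $\theta_{j,k}(g)=\sqrt{K_j}\langle g,\psi_{j,k}\rangle$ and $\theta_j=(\theta_{j,k})_k$. Then
$$\|g\|_2^2=\sum_j\|\theta_j(g)\|_2^2,\qquad\|\theta_j(g)\|_r\le C\|g\|_r,\qquad\|g\|_\infty\le C\sum_j\|\theta_j(g)\|_\infty.\tag{2.1}$$

We call a non-empty convex set $\mathcal C\subset L_2$ *symmetric* if it is invariant under arbitrary sign changes of the coefficients and under permutations within each level. Put
$$\omega_J(\mathcal C)=\sup_{h\in\mathcal C}\|h-\Pi_Jh\|_2.$$
The main examples are the Besov balls
$$B^s_{p,q}(R)=\big\{h\ ;\ \big\|(2^{js}\|\theta_j(h)\|_p)_j\big\|_{\ell_q}\le R\big\},\qquad1\le p,q\le\infty.$$
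We always assume $s':=s-d(1/p-1/2)_+>0$, which is the condition for compactness in $L_2$. Then $\omega_J\le CR2^{-Js'}$. The case $p=q=2$ is the periodic form of the ball in [16].

**Classical Sobolev balls**

We also consider the balls defined by derivatives,
$$H^s(R)=\{h\in L_2\ ;\ \|(-\Delta)^{s/2}h\|_2\le R\},\qquad W^{1,p}(R)=\{h\in L_2\ ;\ \|\,|\nabla h|\,\|_p\le R\}.$$
The problem (1.2) depends on the exact boundary of $\mathcal C$, so these cases cannot be reduced to wavelet balls by an equivalence of norms.

With $\zeta$ standard Gaussian in $\mathbb R^d$, let $T_\sigma f(x)=\mathbb Ef(x+\sigma\zeta)$. This operator multiplies the Fourier coefficient at $l\in\mathbb Z^d$ by $e^{-\sigma^2\omega^2/2}$, where $\omega=2\pi|l|$.

**Probes**

A *probe with bound $A$* is a function $\theta(z)=\int f\,d\nu_z$ of a *site* $z$, where the $\nu_z$ are known signed measures of total variation at most $A$. Examples are $k\mapsto\theta_{j,k}(f)$ and $x\mapsto f(x)-\Pi_Jf(x)$. Their bounds do not depend on $j$ or $J$.

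To read a probe at $z$, draw $X$ from the normalised measure $|\nu_z|$. Multiply the response by the total variation of $\nu_z$ and by the sign of $\nu_z$ at $X$. The result has mean $\theta(z)$ and second moment at most $A^2$.

For $\delta\in(0,1)$, let $\tilde\theta(z,\delta)$ be the median of $\lceil72L\rceil$ averages of $\lceil4\delta^{-2}\rceil$ readings each. It uses at most $CL\delta^{-2}$ observations. Chebyshev's and Hoeffding's inequalities give
$$\mathbb P\big(|\tilde\theta(z,\delta)-\theta(z)|>A\delta\big)\le n^{-9}.\tag{2.2}$$

## 3. Main results

### 3.1 Upper bounds

**The design and the tests**

The budget is divided equally among the resolution levels. At each level we draw many sites and read a probe roughly at each of them. We also draw successively fewer sites and read the probe there with successively higher precision.

From these data, Lemma 5.1 produces a lower confidence bound for the energy at that level. The bound may be far below the true energy. Nevertheless, it is at least the energy of a perturbation of the probe whose $L_2$-size is nearly $n^{-1/2}$. The geometric part of the proofs turns these perturbations, one for each level, into a single nearby function that satisfies the null hypothesis exactly.

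**Theorem 3.1.** *Let $J=\lceil L^{3/2}\rceil$. There are a design and statistics $\widehat{\operatorname{dist}}(\mathcal C)$ such that, under (1.1) and with probability at least $1-1/n$,*
$$\big|\widehat{\operatorname{dist}}(\mathcal C)-\operatorname{dist}_2(f,\mathcal C)\big|\le C\frac{(\ln n)^5}{\sqrt n}+\omega_J(\mathcal C)$$
*simultaneously for all symmetric classes $\mathcal C$. The constant depends only on $d$ and the basis. In particular, for every Besov ball and all sufficiently large $n$,*
$$\rho^*\big(B^s_{p,q}(R)\big)\le4C\frac{(\ln n)^5}{\sqrt n}.$$

The design does not depend on the hypothesis, which may therefore be selected after seeing the data. The next result removes the dependence on the dimension.

**Theorem 3.2.** *Let $d\ge1$ be arbitrary, $0<R\le\sqrt n$ and $n\ge2/\eta$.*

*(i) For every $s>0$,*
$$\rho^*\big(H^s(R)\big)\le C_s\frac{(\ln n)^4}{\sqrt n}.$$

*(ii) For every $2\le p<\infty$,*
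$$\rho^*\big(W^{1,p}(R)\big)\le C_p\frac{(\ln n)^8}{\sqrt n}.$$

*The constants depend only on $s$ and $p$, respectively. The tests (5.7) and (5.13) attain these bounds with both error probabilities at most $1/n$.*

### 3.2 Remark on the relation to [16]

The test in [16] accumulates the Sobolev energy over the levels and compares it with $R^2$. The tests of Theorem 3.2 keep this plan. The lower bound of [16] does not apply to them, because a design with dependent points need not be equivalent to white noise.

An informal example shows why the energy must be split over the scales. Let $d=1$ and
$$f(x)=(\sqrt2\pi)^{-1}\cos(2\pi x)+k^{-2}\cos(2\pi kx).$$
Both $\operatorname{dist}_2(f,W^{1,2}(1))$ and $\|f'\|_2-1$ are of order $k^{-2}$. The excess is visible in $\|\nabla T_\sigma f\|_2$ only for $\sigma\lesssim1/k$. At that scale a direct estimate has an error of order $k/\sqrt n$, so it only reaches the separation $n^{-1/3}$.

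For $p=2$, orthogonality provides the splitting. For $p>2$, we regard the smoothed gradients along a random walk as a martingale and split $\|\nabla f\|_p^p$ into Bregman divergences between successive values.

### 3.3 Lower bounds

For $r>2$ and $t>d/p$ put
$$\alpha_r=\frac{t-d/p+d/r}{2(t-d/p)+d}.$$
For $1\le r\le2$ put $\alpha_r=1/2$.

**Theorem 3.3.** *The following bounds hold for all sufficiently large $n$, with $c>0$ independent of $n$.*

*(i) For the balls in Theorem 3.2, $\rho^*\ge cn^{-1/2}$, even if sequential designs are allowed.*

*(ii) Let $s>t>0$ and $1\le r\le\infty$, with $t>d/p$ if $r>2$. Even if sequential designs are allowed,*
$$\rho_r^*\big(B^s_{p,q}(R),B^t_{p,q}(R)\big)\ge cn^{-\alpha_r}.$$

*(iii) For every $s>0$ there is a Hilbert norm, lying between the norm of $B^s_{2,2}$ and twice that norm, whose ball $\mathcal C$ of radius $R$ satisfies*
$$\rho_2^*\big(\mathcal C,B^t_{2,2}(R)\big)\ge cn^{-2s/(4s+d)}\qquad\text{for all }0<t\le s.$$

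Thus Theorems 3.1 and 3.2 are optimal up to logarithmic factors. Part (iii) shows that they cannot be deduced from the convexity and the metric entropy of the null hypothesis alone.

## 4. Alternative settings

**Separation in $L_r$**

Theorem 3.1 places no smoothness restriction on the alternative. As a result, the same test is nearly optimal for all $L_r$-distances at once.

**Corollary 4.1.** *Under the conditions of Theorem 3.3(ii), for all sufficiently large $n$,*
$$cn^{-\alpha_r}\le\rho_r^*\big(B^s_{p,q}(R),B^t_{p,q}(R)\big)\le C\big((\ln n)^{10}/n\big)^{\alpha_r}.$$

**Proof.** Only the upper bound remains. For $r\le2$, use $\operatorname{dist}_r\le\operatorname{dist}_2$.

For $r>2$, let $t'=t-d/p$ and $g=f-h$, where $f\in B^t_{p,q}(R)$ and $h\in B^s_{p,q}(R)$. Then
$$\|\theta_j(g)\|_\infty\le C\min\big(2^{jd/2}\|g\|_2,\ R2^{-jt'}\big).$$
Summing over $j$ gives $\|g\|_\infty\le C\|g\|_2^{2t'/(2t'+d)}$. Hence $\|g\|_r\le\|g\|_2^{2/r}\|g\|_\infty^{1-2/r}\le C\|g\|_2^{2\alpha_r}$, and Theorem 3.1 applies. $\square$

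**Functions on the interval**

The proof of Theorem 3.1 uses only the wavelet properties listed in Section 2. It therefore also covers the boundary-corrected basis [10] on $[0,1]$, which is the one used in [16].

**Open problems**

We have not optimised the logarithmic factors. Our proof of Theorem 3.2(ii) needs $p\ge2$ in Lemma 5.5 and $p<\infty$ in Lemma 5.6. We do not know the dimension-free rate for $p<2$, for Lipschitz balls, or for higher derivatives in $L_p$ with $p\ne2$.

## 5. Proof of Theorems 3.1 and 3.2

### 5.1 General preparations

**Lower confidence bounds with a small perturbation**

In the next lemma, $G\gamma$ is the energy at a site, and $\gamma$ is the amplitude that must be resolved in order to see it. No bound on $G$ enters the result.

**Lemma 5.1.** *Let $Z$ be a random site with known law. Let $\gamma(z)\in[0,1]$ and $G(z)\ge0$ be unknown measurable functions with $G\gamma$ bounded, and let $\kappa\ge1$. Suppose that for every $z$ and every $\delta\in(0,1)$ with $\kappa\delta^{-2}\le n$, a design of at most $\kappa\delta^{-2}$ points yields a statistic $\tilde E(z,\delta)$ such that, with probability at least $1-\xi$,*
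$$G(z)(\gamma(z)-\delta)\le\tilde E(z,\delta)\le G(z)\gamma(z).\tag{5.1}$$
*Then for every $m\in(0,n]$, a design of at most $m$ points yields a statistic $\hat E\ge0$ with the following property. There is a non-random function $e$ with*
$$0\le e\le\gamma,\qquad\|e(Z)\|_2\le C\sqrt{\kappa L^5/m},$$
*such that, with probability at least $1-n\xi-n^{-8}$,*
$$\mathbb E\big[G(Z)(\gamma(Z)-e(Z))\big]\le\hat E\le\mathbb E\big[G(Z)\gamma(Z)\big].\tag{5.2}$$
*The constant $C$ is absolute.*

**Proof.**

*1. Construction.* Let $\ell=\lceil10L\rceil$, and let $I\ge0$ be the largest integer with $6\ell\kappa I4^I\le m$. Then
$$I\le L,\qquad 4^I\le n,\qquad4^{-I}\le C\kappa L^2/m.$$
If $I=0$, take $\hat E=0$ and $e=\gamma$.

Otherwise, for each $i=1,\dots,I$, draw $n_i=4\ell4^{I-i}$ independent sites. At each of them compute $\tilde E(Z,2^{-1}),\dots,\tilde E(Z,2^{-i})$ from fresh observations. This takes at most $\frac{16}3\ell\kappa I4^I\le m$ observations and produces at most $n$ local statistics. All points can be drawn in advance.

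At a site, put
$$S_0=0,\qquad S_i=\max\{S_{i-1},\tilde E(Z,2^{-i})\},\qquad\Delta_i=S_i-S_{i-1}.$$
Let $\hat\pi_i(y)$ be the proportion of the $n_i$ sites at which $\Delta_i>y$. With $\tau_i=2^{i-I}$, define
$$\hat E=\sum_{i=1}^I\int_0^\infty\Big(\sqrt{\hat\pi_i(y)}-\tau_i\Big)_+^2\,dy.$$

For the analysis, replace each local statistic by the nearest point of the interval in (5.1). This changes $\hat E$ with probability at most $n\xi$ and preserves independence between sites. We then always have
$$G(\gamma-2^{-i})\le S_i\le G\gamma,\qquad0\le\Delta_i\le2^{1-i}G.\tag{5.3}$$

*2. Concentration.* Let $\hat F$ be the empirical distribution function of $n_i$ uniform variables. The Kullback–Leibler divergence between Bernoulli laws with means $v$ and $u$ is at least $(\sqrt v-\sqrt u)^2$. Chernoff's bound therefore gives
$$\mathbb P\Big(\big|\hat F(u)^{1/2}-u^{1/2}\big|>\tau_i/2\Big)\le2e^{-n_i\tau_i^2/4}=2e^{-\ell}.$$
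Apply this at the $2/\tau_i$ points with $\sqrt u\in\{\tau_i/2,\tau_i,\dots,1\}$. Put $\pi_i(y)=\mathbb P(\Delta_i>y)$. By monotonicity and the quantile transformation,
$$\big|\sqrt{\hat\pi_i(y)}-\sqrt{\pi_i(y)}\big|\le\tau_i\qquad\text{for all }i,y,$$
except with probability $4\cdot2^Ie^{-\ell}\le n^{-8}$. On this event,
$$\hat E\le\sum_i\mathbb E\Delta_i=\mathbb ES_I\le\mathbb E[G\gamma].$$

*3. The perturbation.* Consider one generic site carrying all of $S_1,\dots,S_I$. After enlarging the probability space, write $\Delta_i$ as a non-increasing function of a uniform variable $U_i$. Put $\chi_i=\min(1,2\tau_i/\sqrt{U_i})$, so that $\mathbb E\chi_i^2\le CL\tau_i^2$.

The derivative of $(\sqrt u-2\tau_i)_+^2$ is $(1-2\tau_i/\sqrt u)_+$. Hence, on the event of step 2,
$$\hat E\ge\sum_i\int_0^\infty\big(\sqrt{\pi_i(y)}-2\tau_i\big)_+^2\,dy=\mathbb E\sum_i\Delta_i(1-\chi_i).$$
The last sum is non-negative. By (5.3), it is therefore at least $G(\gamma-e')$, where
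$$e'=\min\Big\{\gamma,\ 2^{-I}+\sum_i2^{1-i}\chi_i\Big\},\qquad\|e'\|_2\le CL^{3/2}2^{-I}.$$
The function $e(z)=\mathbb E[e'\mid Z=z]$ has the required properties. $\square$

**The norm of a probe**

**Lemma 5.2.** *Let $\theta$ be a probe with bound $A$, let $Z$ have a known law, and let $0<m\le n$. A design of at most $m$ points yields $\hat N\ge0$ such that, with probability at least $1-2n^{-8}$,*
$$\|\theta(Z)\|_2-CAL^3/\sqrt m\le\hat N\le\|\theta(Z)\|_2.$$

**Proof.** By scaling, assume $A=1$. Take $G=\gamma=|\theta|$ and $\tilde E=(|\tilde\theta(z,\delta/4)|-\delta/4)_+^2$. By (2.2), condition (5.1) holds with $\kappa=CL$ and $\xi=n^{-9}$. Then (5.2) gives
$$\|\theta\|_2^2-\|\theta\|_2\|e\|_2\le\hat E\le\|\theta\|_2^2.$$
Set $\hat N=\hat E^{1/2}$. $\square$

### 5.2 Symmetric classes

Give $m=n/(J+2)$ observations to each level $j\le J$, and the same number to the probe $f-\Pi_Jf$. Let $A$ be a common bound for these probes. Let $\varepsilon=CL^3\sqrt{J/n}$ with $C$ sufficiently large.

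**Partial sums of the ordered coefficients**

Fix $j$. Let $Z$ be uniform on $\{1,\dots,K_j\}$ and put $\vartheta=|\theta_{j,Z}(f)|/A\in[0,1]$. If $\vartheta^*$ denotes the non-increasing rearrangement of $\vartheta$ on $[0,1]$, then
$$\Gamma(u):=\int_0^u\vartheta^*=\min_{0\le\tau\le1}\big\{u\tau+\mathbb E(\vartheta-\tau)_+\big\}.$$

For each $\tau\in\mathcal T=\{0,1/n,\dots,1\}$, apply Lemma 5.1 with
$$G=1,\qquad\gamma=(\vartheta-\tau)_+,\qquad\tilde E=\big(|\tilde\theta(z,\delta/2)|/A-\delta/2-\tau\big)_+.$$
The same observations serve all $\tau$. We obtain statistics $\hat E_\tau$ and functions $e_\tau$ with $\|e_\tau\|_2\le\varepsilon$. Lemma 5.2 also gives an estimate $\hat N$ of $\|f-\Pi_Jf\|_2$ with error at most $\varepsilon$. By a union bound, all these conclusions hold for all $j$ and $\tau$ with probability at least $1-1/n$. We work on this event.

Define
$$\hat\Gamma(u)=\min_{\tau\in\mathcal T}\{u\tau+\hat E_\tau\}.$$
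This function is concave with slopes in $[0,1]$. It vanishes at $0$, because $\hat E_1=0$. Rounding the optimal $\tau$ upwards gives $\hat\Gamma(u)\le\Gamma(u)+u/n$.

For the other direction, choose $\chi(Z)\in[0,1]$ with $\mathbb E\chi=u$ and $\mathbb E[\chi\vartheta]=\Gamma(u)$. For every $\tau\in\mathcal T$,
$$\hat E_\tau\ge\mathbb E[\gamma-e_\tau]\ge\mathbb E[\chi(\vartheta-\tau-e_\tau)]\ge\Gamma(u)-u\tau-\varepsilon\sqrt u.$$
Both $\Gamma(u)$ and $\hat\Gamma(u)$ lie in $[0,u]$. Therefore
$$|\hat\Gamma(u)-\Gamma(u)|\le\phi(u):=\min(u,\varepsilon\sqrt u).\tag{5.4}$$

**A surrogate for $f$**

Put
$$\hat\theta_{j,k}=AK_j\big(\hat\Gamma(k/K_j)-\hat\Gamma((k-1)/K_j)\big).$$
Define $\theta_j^*$ from $\Gamma$ and $v_j$ from $\phi$ in the same way. All three vectors are non-negative and non-increasing, and $\theta_j^*$ is the ordered version of $|\theta_j(f)|$. By Jensen's inequality,
$$\|v_j\|_2^2\le A^2\int_0^1\phi'(u)^2\,du\le CL\varepsilon^2.$$

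By (5.4), the partial sums of $\hat\theta_j$ are bounded by those of $\theta_j^*+v_j$. It follows that $\hat\theta_j$ lies in the convex hull of the signed permutations of $\theta_j^*+v_j$. Indeed, by rearrangement and summation by parts, no linear functional separates $\hat\theta_j$ from this hull. The same statement holds with $\hat\theta_j$ and $\theta_j^*$ exchanged.

Let $\tilde f$ have the coefficients $\hat\theta_j$ for $j\le J$ and zero beyond. For any symmetric $\mathcal C$, the map $\operatorname{dist}_2(\cdot,\mathcal C)$ is convex, $1$-Lipschitz and invariant under signed permutations within levels. Applying the two inclusions one level at a time gives
$$\big|\operatorname{dist}_2(\tilde f,\mathcal C)-\operatorname{dist}_2(\Pi_Jf,\mathcal C)\big|\le\Big(\sum_{j\le J}\|v_j\|_2^2\Big)^{1/2}\le C\sqrt{JL}\,\varepsilon\le\frac{CL^5}{\sqrt n}.\tag{5.5}$$

Averaging $h\in\mathcal C$ with the function obtained by changing all signs beyond level $J$ shows that $\Pi_J\mathcal C\subset\mathcal C$. Hence
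$$\operatorname{dist}_2(f,\Pi_J\mathcal C)^2=\operatorname{dist}_2(\Pi_Jf,\mathcal C)^2+\|f-\Pi_Jf\|_2^2,$$
and $\operatorname{dist}_2(f,\Pi_J\mathcal C)$ differs from $\operatorname{dist}_2(f,\mathcal C)$ by at most $\omega_J(\mathcal C)$. Together with (5.5), this proves the first claim of Theorem 3.1 for
$$\widehat{\operatorname{dist}}(\mathcal C)=\big(\operatorname{dist}_2(\tilde f,\mathcal C)^2+\hat N^2\big)^{1/2}.$$
For a fixed Besov ball, $\omega_J=o(n^{-1/2})$. Rejecting when $\widehat{\operatorname{dist}}>2CL^5/\sqrt n$ proves the second claim. $\square$

### 5.3 The balls $H^s(R)$

In this section, constants depend only on $s$. We may assume that $n$ exceeds such a constant, since the alternative is empty for $\rho\ge1$.

**Splitting the energy**

Fix an integer $k>s$. By a change of variables,
$$\omega^{2s}=c_s\int_0^\infty(1-e^{-\sigma^2\omega^2/2})^{2k}\sigma^{-2s-1}\,d\sigma.$$
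Split the integral over $I_0=[1,\infty)$ and $I_j=[2^{-j},2^{1-j})$, $j\ge1$. Write the $j$th piece as $w_jq_j(\omega)$, where $w_j=c_s\int_{I_j}\sigma^{-2s-1}d\sigma\asymp4^{js}$. For $\omega\in\{0\}\cup[2\pi,\infty)$ we have $q_j(\omega)\asymp\min(1,2^{-j}\omega)^{4k}$. Since $k>s$,
$$\sum_jw_jq_j(\omega)=\omega^{2s},\qquad\sum_jw_j^2q_j(\omega)\le C\omega^{4s}.\tag{5.6}$$

Let $N_j(f)^2=\sum_lq_j(2\pi|l|)|f_l|^2$, where $f_l$ are the Fourier coefficients. Then $N_j(f)$ is the norm of the probe $(x,\sigma)\mapsto(\mathrm{Id}-T_\sigma)^kf(x)$, with $x$ uniform and $\sigma$ having density proportional to $\sigma^{-2s-1}$ on $I_j$. This probe has bound $2^k$ in every dimension.

Take $J=\lceil s^{-1}\log_2n\rceil$ and $\varepsilon=CL^{7/2}/\sqrt n$. Lemma 5.2 gives statistics with $N_j(f)-\varepsilon\le\hat N_j\le N_j(f)$ for all $j\le J$, with probability at least $1-1/n$. We accept $H_0$ if
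$$\sum_{j=0}^Jw_j\hat N_j^2\le R^2.\tag{5.7}$$
On the stated event, every $f\in H^s(R)$ is accepted.

**Acceptance implies a small distance**

Suppose that (5.7) holds on this event. Then $N_J(f)\le\varepsilon+R/\sqrt{w_J}\le C\varepsilon$.

Let $g$ be the part of $f$ with frequencies $\omega\le2^J$. We have $\|f-g\|_2\le CN_J(f)\le C\varepsilon$, and $N_j(g)\le C4^{J-j}\varepsilon$ for $j>J$. Setting $\hat N_j=0$ for $j>J$, we obtain
$$N_j(g)\le\hat N_j+\varepsilon_j\quad\text{for all }j,\qquad\sum_j\varepsilon_j^2\le CJ\varepsilon^2.$$

If $g\in H^s(R)$, we are done. Otherwise let $Q=(-\Delta)^s$ and $h=(\mathrm{Id}+\lambda Q)^{-1}g$, with $\lambda>0$ chosen so that $\langle Qh,h\rangle=R^2$. By the Cauchy–Schwarz inequality, (5.6) and (5.7),
$$\langle Qh,g\rangle\le\sum_jw_jN_j(h)(\hat N_j+\varepsilon_j)\le R^2+C\sqrt J\,\varepsilon\|Qh\|_2.$$
Since $g-h=\lambda Qh$,
$$\|g-h\|_2^2=\lambda\big(\langle Qh,g\rangle-R^2\big)\le C\sqrt J\,\varepsilon\|g-h\|_2.$$
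Thus $\operatorname{dist}_2(f,H^s(R))\le CL^4/\sqrt n$, which proves Theorem 3.2(i). $\square$

### 5.4 Preliminary results for $W^{1,p}(R)$

From here to the end of Section 5, constants depend only on $p\in[2,\infty)$. Put $\Phi(v)=|v|^p$, and let
$$B(b,a)=\Phi(b)-\Phi(a)-\langle\nabla\Phi(a),b-a\rangle$$
be its Bregman divergence. It is non-negative and convex in $b$.

The Hessian of $\Phi$ at $v$ has its eigenvalues between $p|v|^{p-2}$ and $p(p-1)|v|^{p-2}$. Taylor's formula gives
$$B(a+v,a)\ge c(|a|+|v|)^{p-2}|v|^2,\qquad|\nabla\Phi(a+v)-\nabla\Phi(a)|\le C(|a|+|v|)^{p-2}|v|.\tag{5.8}$$
For the first bound we used that $\int_0^1(1-u)\big||a|-u|v|\big|^{p-2}du$ is continuous, positive and homogeneous in $(|a|,|v|)\ne(0,0)$.

**Measuring the divergence without learning the gradients**

**Lemma 5.3.** *Let $F(z)$, $z\in\mathbb R^d$, be a probe with bound $1$, and let $v=\mathbb E[\zeta F(\zeta)]$. There is an absolute constant $C_0$ such that, if $\delta\in(0,1)$ and $C_0L^8\delta^{-2}\le n$, a design of at most $C_0L^8\delta^{-2}$ points estimates $|v|$ within $\delta$ with probability at least $1-2n^{-8}$.*

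**Proof.** Let $k=\lceil3L\rceil$. For polynomials of degree at most $k$, Bernstein's inequality gives $|q'(0)|\le2k\max_{[-1/2,1/2]}|q|$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\mu$ on $[-1/2,1/2]$, of total variation at most $2k$, with
$$\int u^l\,d\mu(u)=\mathbf 1_{\{l=1\}},\qquad0\le l\le k.$$
For $l>k$, these moments have modulus at most $k2^{-k}\le2/n$.

Let $F=\sum_lF_l$ be the Hermite decomposition, so that $F_1(z)=\langle v,z\rangle$. By Mehler's formula,
$$\theta(z):=\int\mathbb EF\big(uz+\sqrt{1-u^2}\,\zeta\big)\,d\mu(u)=\sum_lF_l(z)\int u^l\,d\mu(u).$$
Hence $\big|\|\theta(\zeta)\|_2-|v|\big|\le2/n\le\delta/2$ if $C_0$ is large. Since $\theta$ is a probe with bound $2k$, Lemma 5.2 estimates its norm within $\delta/2$ at the stated cost. $\square$

Let $\mathcal K\subset\mathbb R_+^3$ be the convex cone of triples satisfying the triangle inequalities. For $y=(|a|,|b|,|b-a|)\in\mathcal K$, we have
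$$B(b,a)=\mathsf B(y):=y_2^p-y_1^p-\tfrac p2y_1^{p-2}(y_2^2-y_1^2-y_3^2).$$

**Lemma 5.4.** *There is $C_1\ge2$ such that, for $y,y'\in\mathcal K$ with $y_3>0$,*
$$\mathsf B(y')\ge\big(1-C_1|y-y'|_\infty/y_3\big)\,\mathsf B(y).$$

**Proof.** In the interior of $\mathcal K$, the three partial derivatives of $\mathsf B$ are
$$-\tfrac{p(p-2)}2y_1^{p-3}(y_2^2-y_1^2-y_3^2),\qquad p(y_2^{p-1}-y_1^{p-1})-py_1^{p-2}(y_2-y_1),\qquad py_1^{p-2}y_3.$$
On $\mathcal K$ we have $|y_2^2-y_1^2-y_3^2|\le2y_1y_3$ and $|y_2-y_1|\le y_3$. So each derivative has modulus at most $C(y_1+y_3)^{p-2}y_3$, and (5.8) gives $|\nabla\ln\mathsf B|\le C/y_3$.

If $|y-y'|_\infty\le y_3/2$, integrate along the segment and use $e^{-x}\ge1-x$. Boundary points follow by continuity. If $|y-y'|_\infty>y_3/2$, the right-hand side of the claim is negative. $\square$

**Restoring the martingale property**

The perturbations given by Lemma 5.1 at different scales are not consistent with one another. The next lemma makes them consistent without increasing the total energy.

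**Lemma 5.5.** *There is $C_2\ge2$ with the following property. Let $(M_j)_{j=0}^J$ be a bounded $\mathbb R^d$-valued martingale for a filtration $(\mathcal F_j)$, with $M_0=0$. Let $(U_j)_{j=1}^J$ be bounded and adapted. Then there is a bounded martingale $(M'_j)$ with $M'_0=0$ such that*
$$\mathbb E|M'_J|^p\le\sum_{j=1}^J\mathbb EB(U_j,M_{j-1}),$$
$$\|M'_j-M_j\|_2\le C_2\big(\|M'_{j-1}-M_{j-1}\|_2+\|U_j-M_j\|_2\big).$$

**Proof.**

*1. Moving the mean.* For $a\in\mathbb R^d$ and a bounded, centred, non-zero random vector $W$, put
$$\mathcal J(a,W)=\mathbb E|a+W|^p-|a|^p=\mathbb EB(a+W,a).$$
The weight $w=(|a|+|W|)^{p-2}$ is a non-decreasing function of $|W|$. Chebyshev's association inequality, under the probability measure proportional to $|W|\,d\mathbb P$, gives
$$\mathbb E[w|W|]\;\mathbb E|W|^2\le\mathbb E[w|W|^2]\;\mathbb E|W|.$$
Together with (5.8), this yields
$$|\nabla_a\mathcal J(a,W)|\le C\,\mathbb E[w|W|]\le C_3\,\mathcal J(a,W)/\|W\|_2.\tag{5.9}$$

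Given $a'\in\mathbb R^d$, set $\beta=C_3|a'-a|/\|W\|_2$ and $\lambda=(1-\beta)_+$. We claim that
$$\mathcal J(a',\lambda W)\le\mathcal J(a,W),\qquad(1-\lambda)\|W\|_2\le C_3|a'-a|.\tag{5.10}$$
The second inequality is immediate, and so is the first if $\beta\ge1$.

For $\beta<1$, let $\Theta(u)=\mathcal J\big(a+u(a'-a),(1-u\beta)W\big)$ for $u\in[0,1]$. For any base point $a$, the map $x\mapsto\mathcal J(a,xW)$ is convex and vanishes at $0$. Its derivative at $x>0$ is therefore at least $\mathcal J(a,xW)/x$. With (5.9),
$$\Theta'(u)\le\frac{C_3|a'-a|\,\Theta(u)}{(1-u\beta)\|W\|_2}-\frac{\beta\,\Theta(u)}{1-u\beta}=0.$$
This proves (5.10). If $W=0$, then (5.10) holds with $\lambda=0$.

*2. The recursion.* Apply step 1 conditionally on $\mathcal F_{j-1}$, with
$$a=\mathbb E[U_j\mid\mathcal F_{j-1}],\qquad W=U_j-a,\qquad a'=M'_{j-1},$$
and set $M'_j=M'_{j-1}+\lambda W$. Since $\lambda$ is $\mathcal F_{j-1}$-measurable, this defines a martingale. By (5.10),
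$$\mathbb E|M'_j|^p-\mathbb E|M'_{j-1}|^p\le\mathbb E|U_j|^p-\mathbb E|a|^p=\mathbb EB(U_j,M_{j-1})-\mathbb EB(a,M_{j-1}).$$
Dropping the last term and summing over $j$ proves the first claim.

For the second claim, write
$$M'_j-M_j=(M'_{j-1}-a)-(1-\lambda)W+(U_j-M_j).$$
By (5.10), $\|(1-\lambda)W\|_2\le C_3\|M'_{j-1}-a\|_2$. Moreover, $\|a-M_{j-1}\|_2\le\|U_j-M_j\|_2$. The claim follows with $C_2=2+C_3$. $\square$

**From vector fields to gradients**

We write $H^1,H^2$ for the usual Sobolev spaces and $DV$ for the Jacobian of a vector field $V$.

**Lemma 5.6.** *Let $g$ be smooth and let $F$ be a bounded vector field on $\mathbb T^d$. Suppose that*
$$\langle V,\nabla g-F\rangle\le\beta\|DV\|_2\qquad\text{for all }V\in H^1(\mathbb T^d;\mathbb R^d).$$
*Then there is $h$ with $\|\nabla h\|_p\le\|F\|_p$ and $\|g-h\|_2\le\sqrt{p-1}\,\beta$.*

**Proof.** For $0<\mu\le1$ put
$$\Psi_\mu(v)=p\int_0^{|v|}\frac{u^{p-1}}{1+\mu u^{p-2}}\,du,\qquad\Phi_\mu(v)=\Psi_\mu(v)+\mu|v|^2.$$
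Let $w(u)=pu^{p-2}/(1+\mu u^{p-2})$. At $|v|=u$, the Hessian of $\Psi_\mu$ has the eigenvalues $w$ and $w+uw'$, and $0\le uw'\le(p-2)w$. Thus $\Phi_\mu$ is $C^2$ with a bounded, uniformly positive definite Hessian. The ratio of any two of its eigenvalues at the same point is at most $p-1$.

Let $h_\mu$ be the $L_2$-projection of $g$ onto the closed convex set
$$\Big\{h\in H^1\ ;\ \int\Phi_\mu(\nabla h)\le\int\Phi_\mu(F)+\mu\Big\}.$$
Suppose $h_\mu\ne g$. The function $h=0$ satisfies the constraint strictly, so the Lagrange multiplier rule applies. It shows that the constraint is active and that, for some $\lambda>0$,
$$g-h_\mu=-\operatorname{div}V,\qquad V=\lambda\nabla\Phi_\mu(\nabla h_\mu).$$

For a Hessian bounded above and below and a right-hand side in $L_2$, weak solutions of this equation lie in $H^2$, by difference quotients [13, Section 8.3.1]. Hence $V\in H^1$ and $DV=SH$, where $S=\lambda D^2\Phi_\mu(\nabla h_\mu)$ and $H=D^2h_\mu$ are symmetric. In an eigenbasis of $S$, with eigenvalues $s_i$,
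$$\operatorname{tr}\big((DV)^2\big)=\sum_{i,l}s_is_lH_{il}^2\ge\frac1{p-1}\sum_{i,l}s_i^2H_{il}^2=\frac{|DV|^2}{p-1}.$$
By Parseval's identity, $\int\operatorname{tr}((DV)^2)=\int(\operatorname{div}V)^2$. Therefore $\|DV\|_2\le\sqrt{p-1}\,\|g-h_\mu\|_2$.

Convexity and the active constraint give $\langle V,F-\nabla h_\mu\rangle\le0$. It follows that
$$\|g-h_\mu\|_2^2=\langle V,\nabla g-\nabla h_\mu\rangle\le\langle V,\nabla g-F\rangle\le\beta\sqrt{p-1}\,\|g-h_\mu\|_2.$$
So $\|g-h_\mu\|_2\le\sqrt{p-1}\,\beta$ in all cases.

Finally, for $\mu\le\nu\le1$,
$$\int\Psi_\nu(\nabla h_\mu)\le\|F\|_p^p+\mu(\|F\|_2^2+1).$$
Since $\Psi_1$ grows quadratically, $(h_\mu)$ is bounded in $H^1$. Let $h$ be a weak limit point as $\mu\to0$. By lower semicontinuity, $\|g-h\|_2\le\sqrt{p-1}\,\beta$ and $\int\Psi_\nu(\nabla h)\le\|F\|_p^p$ for every $\nu$. As $\Psi_\nu\uparrow\Phi$ for $\nu\downarrow0$, the claim follows. $\square$

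### 5.5 Conclusion

**The gradient martingale**

Put $\Lambda=2C_2$, $\sigma_j=\Lambda^{-j}$ and $J=\lceil L\rceil$, so that $\sigma_J\le1/n$. Let $g=T_{\sigma_J}f$.

Let $Z_1$ be uniform on $\mathbb T^d$. With independent standard Gaussian vectors $\zeta_j$, define
$$Z_j=Z_{j-1}+(\sigma_{j-1}^2-\sigma_j^2)^{1/2}\zeta_j,\qquad2\le j\le J.$$
Let $\mathcal F_j$ be generated by $Z_1,\dots,Z_j$, with $\mathcal F_0$ trivial. Every $Z_j$ is uniform, and
$$M_0=0,\qquad M_j=\nabla T_{\sigma_j}f(Z_j)$$
is a martingale. The linear terms in $B(M_j,M_{j-1})$ thus have mean zero, and
$$\sum_{j=1}^J\mathbb EB(M_j,M_{j-1})=\mathbb E|M_J|^p=\|\nabla g\|_p^p.\tag{5.11}$$

**The test**

At level $j$, take $(Z_{j-1},Z_j)$ as the site, or just $Z_1$ if $j=1$. Put
$$a=\sigma_jM_{j-1}/2,\qquad b=\sigma_jM_j/2,\qquad\gamma_j=|b-a|,\qquad G_j=B(b,a)/\gamma_j,$$
with the convention $0/0=0$. Since $\sigma\nabla T_\sigma f(x)=\mathbb E[\zeta f(x+\sigma\zeta)]$, each of $a$, $b$ and $b-a$ has the form $\mathbb E[\zeta F(\zeta)]$ for a probe $F$ with bound $1$. In particular, $\gamma_j\le1$.

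Given $\delta$, use Lemma 5.3 to estimate the three lengths $y=(|a|,|b|,|b-a|)$ by $\hat y$, with accuracy $\delta'=\delta/(2C_1)$. Define
$$\tilde E=\min\{\mathsf B(y')\ ;\ y'\in\mathcal K,\ |y'-\hat y|_\infty\le\delta'\},$$
or $\tilde E=0$ if this set is empty. By Lemma 5.4, condition (5.1) holds with $\kappa=CL^8$ and $\xi=6n^{-8}$.

Apply Lemma 5.1 with $m=n/(J+1)$ at each level. Apply Lemma 5.2 with the same budget to the probe $f-g$. With $\varepsilon=CL^7/\sqrt n$, we obtain functions $0\le e_j\le\gamma_j$ with $\|e_j\|_2\le\varepsilon$, and statistics satisfying
$$\mathbb E[G_j(\gamma_j-e_j)]\le\hat E_j\le\mathbb E[G_j\gamma_j],\qquad\|f-g\|_2-\varepsilon\le\hat N\le\|f-g\|_2\tag{5.12}$$
for all $j$, with probability at least $1-1/n$. We accept $H_0$ if
$$\sum_{j=1}^J(2/\sigma_j)^p\hat E_j\le R^p\qquad\text{and}\qquad\hat N\le\sigma_JR.\tag{5.13}$$

**Type-I error**

Let $f\in W^{1,p}(R)$. Then $\|\nabla g\|_p\le R$ by Jensen's inequality, and $\|f-g\|_2\le\sigma_J\|\nabla f\|_2\le\sigma_JR$. The divergence $B$ is homogeneous of degree $p$, so (5.11) and (5.12) imply (5.13).

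**Type-II error**

Suppose that (5.12) and (5.13) both hold. Define the $\mathcal F_j$-measurable vectors
$$U_j=M_j-\frac{e_j}{\gamma_j}(M_j-M_{j-1}).$$
Then $\|U_j-M_j\|_2\le2\varepsilon/\sigma_j$. By convexity,
$$B(U_j,M_{j-1})\le(1-e_j/\gamma_j)B(M_j,M_{j-1})=(2/\sigma_j)^pG_j(\gamma_j-e_j).$$
Lemma 5.5 therefore gives a martingale $(M'_j)$ with $\mathbb E|M'_J|^p\le R^p$.

Put $x_j=\sigma_j\|M'_j-M_j\|_2$. By the choice of $\Lambda$, we have $x_j\le x_{j-1}/2+2C_2\varepsilon$. Hence $x_j\le4C_2\varepsilon$ for all $j$.

Let $F(x)=\mathbb E[M'_J\mid Z_J=x]$, so that $\|F\|_p\le R$. For a vector field $V\in H^1$, put $V_j=\mathbb E[V(Z_J)\mid\mathcal F_j]$. Then
$$\|V_j-V_{j-1}\|_2\le\|V_J-V_{j-1}\|_2\le\sigma_{j-1}\|DV\|_2.$$
For $j\ge2$, the last step follows from $\|V\|_2^2-\|T_\sigma V\|_2^2\le\sigma^2\|DV\|_2^2$. For $j=1$, it is the Poincaré inequality on the torus. Both are immediate in the Fourier basis and hold in every dimension. By the martingale property,
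$$\langle V,\nabla g-F\rangle=\mathbb E\langle V_J,M_J-M'_J\rangle=\sum_{j=1}^J\mathbb E\langle V_j-V_{j-1},M_j-M'_j\rangle\le4C_2\Lambda J\varepsilon\,\|DV\|_2.$$

Lemma 5.6 now yields $h\in W^{1,p}(R)$ with $\|g-h\|_2\le CJ\varepsilon$. Also, $\|f-g\|_2\le\varepsilon+\sigma_JR\le\varepsilon+n^{-1/2}$. We conclude that
$$\operatorname{dist}_2\big(f,W^{1,p}(R)\big)\le CL^8/\sqrt n.$$
Any $f$ at a larger distance is thus rejected whenever (5.12) holds. This proves Theorem 3.2(ii). $\square$

## 6. Proof of Theorem 3.3

### 6.1 Description of the strategy

We take $P_x=\mathcal N(f(x),1/2)$, which obeys (1.1) if $|f|\le1/2$. For priors $\nu_0,\nu_1$ on $f$, the two maximal error probabilities of any test add up to at least
$$1-\operatorname{TV}(\mathbb P_{\nu_0},\mathbb P_{\nu_1})-\nu_0(H_0\text{ fails})-\nu_1(H_1\text{ fails}),\tag{6.1}$$
where a violation of (1.1) also counts as failure. By Pinsker's inequality, it suffices to make the Kullback–Leibler divergence and the last two terms small. For any design, sequential or not,
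$$\operatorname{KL}(\mathbb P_0,\mathbb P_f)=\mathbb E_0\sum_{i=1}^nf(X_i)^2.\tag{6.2}$$

### 6.2 Application to parts (i) and (ii)

The null prior is the point mass at $0$. Let $b=c_0/\sqrt n$, with $c_0$ small in terms of $\eta$ and the basis.

For (i), take $f(x)=b\cos(2\pi kx_1)$. On either ball, the corresponding Fourier coefficients tend to zero uniformly as $k\to\infty$. So the distance from $f$ to the ball exceeds $b/2$ for large $k$, while (6.2) is at most $c_0^2$.

For (ii) with $r\le2$, let $j$ be the largest integer with $2^{jt}b\le R$. Take $\theta_{j,k}(f)=b$ for all $k$, and let all other coefficients vanish. Then $f\in B^t_{p,q}(R)$ and $|f|\le Cb$, so (6.2) is at most $Cc_0^2$. By (2.1), every $h\in B^s_{p,q}(R)$ satisfies
$$C\|f-h\|_r\ge\|\theta_j(f-h)\|_1\ge b-R2^{-js}\ge b/2$$
for large $n$.

For (ii) with $r>2$, let $j$ be the largest integer with $2^{jt}bK_j^{1/2-1/p}\le R$. Then $f_k=b\psi_{j,k}\in B^t_{p,q}(R)$ for each $k$. Since $s>t$, we have $|\langle h,\psi_{j,k}\rangle|\le b/2$ for all $h\in B^s_{p,q}(R)$ and large $n$. By (2.1),
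$$\operatorname{dist}_r\big(f_k,B^s_{p,q}(R)\big)\ge cbK_j^{1/2-1/r}\asymp n^{-\alpha_r}.$$
As $\sum_k\psi_{j,k}^2\le CK_j$, the average of (6.2) over $k$ is at most $Cc_0^2$. Some $f_k$ therefore satisfies this bound, and (6.1) applies.

### 6.3 Application to part (iii)

**The norm and the priors**

At each sufficiently large level $j$, select $K\asymp2^{jd}$ wavelets with disjoint supports, where $K$ is a power of two. Label them $k=1,\dots,K$, and let $a_j(h)=(\langle h,\psi_{j,k}\rangle)_{k\le K}$.

Let $H$ be the normalised Sylvester–Hadamard matrix of order $K$. It is symmetric and orthogonal, has trace zero, and has entries $\pm K^{-1/2}$. So $Q_j^\pm=(\mathrm{Id}\pm H)/2$ are complementary projections of rank $K/2$. Define the norm by
$$\|h\|_*^2=\sum_j4^{js}\|\theta_j(h)\|_2^2+3\sum_j4^{js}|Q_j^+a_j(h)|^2,$$
where the second sum runs over the selected levels. It lies between the norm of $B^s_{2,2}$ and twice that norm.

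Fix $j$, and choose $b$ with $b\sqrt{K/2}=\frac34R2^{-js}$. Under the prior $\nu_\pm$, let $a_j(f)\sim\mathcal N(0,b^2Q_j^\pm)$, and let all other coefficients vanish. With probability tending to one as $j\to\infty$,
$$\tfrac23R2^{-js}<|a_j(f)|\le R2^{-js},\qquad\sup_x|f(x)|\le Cb\sqrt{K\ln K}\le\tfrac12.$$
On this event $f\in B^t_{2,2}(R)$, and under $\nu_-$ also $f\in\mathcal C$. Every $h\in\mathcal C$ has $|Q_j^+a_j(h)|\le R2^{-js}/2$. Hence, under $\nu_+$ and on the same event,
$$\operatorname{dist}_2(f,\mathcal C)>R2^{-js}/6.$$

**Statistical distance**

Condition on the design, which has the same law under both priors. Put $w_k=\sum_i\psi_{j,k}(X_i)^2$ and $W=\operatorname{diag}(w_k)$, so that $\sum_kw_k\le CnK$. Coordinates with $w_k=0$ can be omitted. The statistics $w_k^{-1/2}\sum_iY_i\psi_{j,k}(X_i)$ are sufficient. They are centred Gaussian with covariance
$$\Sigma_\pm=\tfrac12\mathrm{Id}+b^2W^{1/2}Q_j^\pm W^{1/2}.$$
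With $\Xi=\Sigma_+-\Sigma_-=b^2W^{1/2}HW^{1/2}$, the sum of the two Kullback–Leibler divergences equals
$$\tfrac12\operatorname{tr}\big(\Sigma_-^{-1}\Xi\Sigma_+^{-1}\Xi\big)\le2|\Xi|^2=\frac{2b^4}K\Big(\sum_kw_k\Big)^2\le CR^4n^22^{-j(4s+d)}.$$

**Conclusion**

Let $j$ be the smallest integer with $2^j\ge C'n^{2/(4s+d)}$. If $C'$ and $n$ are large, (6.1) exceeds $\eta$ for every design. Therefore
$$\rho_2^*\big(\mathcal C,B^t_{2,2}(R)\big)\ge R2^{-js}/6\ge cn^{-2s/(4s+d)}.\qquad\square$$

## References

[1] Aronow, P. M., and Lopatto, P. Adaptive confidence sets for binary regression without design smoothness. arXiv:2608.01309 (2026).

[2] Backurs, A., Blum, A., and Gupta, N. Active local learning. *COLT* (2020). arXiv:2008.13374.

[3] Berman, P., Raskhodnikova, S., and Yaroslavtsev, G. $L_p$-testing. *STOC* (2014).

[4] Blanchard, G., Carpentier, A., and Gutzeit, M. Minimax Euclidean separation rates for testing convex hypotheses in $\mathbb R^d$. *Electron. J. Stat. 12* (2018).

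[5] Bull, A. D. Spatially-adaptive sensing in nonparametric regression. *Ann. Statist. 41* (2013).

[6] Bull, A. D., and Nickl, R. Adaptive confidence sets in $L^2$. *Probab. Theory Related Fields 156* (2013).

[7] Carpentier, A. Testing the regularity of a smooth signal. *Bernoulli 21* (2015).

[8] Castro, R., Willett, R., and Nowak, R. Faster rates in regression via active learning. *NIPS* (2005).

[9] Cianchi, A., and Maz'ya, V. Second-order two-sided estimates in nonlinear elliptic problems. *Arch. Ration. Mech. Anal. 229* (2018).

[10] Cohen, A., Daubechies, I., and Vial, P. Wavelets on the interval and fast wavelet transforms. *Appl. Comput. Harmon. Anal. 1* (1993).

[11] De, A., Mossel, E., and Neeman, J. Is your function low-dimensional? *COLT* (2019).

[12] Donoho, D. L. One-sided inference about functionals of a density. *Ann. Statist. 16* (1988).

[13] Evans, L. C. *Partial Differential Equations*, 2nd ed. American Mathematical Society, 2010.

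[14] Giles, M. B. Multilevel Monte Carlo path simulation. *Oper. Res. 56* (2008).

[15] Giné, E., and Nickl, R. *Mathematical Foundations of Infinite-Dimensional Statistical Models*. Cambridge University Press, 2016.

[16] Gutzeit, M. Minimax $L_2$-separation rate in testing the Sobolev-type regularity of a function. arXiv:1901.00880 (2019).

[17] Ingster, Yu. I., and Suslina, I. A. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[18] Jamieson, K., Haas, D., and Recht, B. On the detection of mixture distributions with applications to the most biased coin problem. arXiv:1603.08037 (2016).

[19] Juditsky, A., and Nemirovski, A. On nonparametric tests of positivity/monotonicity/convexity. *Ann. Statist. 30* (2002).

[20] Kania, L., Manole, T., Wasserman, L., and Balakrishnan, S. Testing imprecise hypotheses. arXiv:2510.20717 (2025).

[21] Kothari, P., Nayyeri, A., O'Donnell, R., and Wu, C. Testing surface area. *SODA* (2014).

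[22] Lepski, O., Nemirovski, A., and Spokoiny, V. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields 113* (1999).

[23] Levin, L. A. One way functions and pseudorandom generators. *Combinatorica 7* (1987).

[24] Mukherjee, R., and Sen, S. Optimal adaptive inference in random design binary regression. *Bernoulli 24* (2018).

[25] Neeman, J. Testing surface area with arbitrary accuracy. *STOC* (2014).
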